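# Strong Convergence of a Halpern-Type Iteration for Nonmonotone Generalized Mixed Equilibrium Problems with a Minty Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add one projection onto a half-space to the Halpern-type iteration of Cholamjiak, Suantai, and Cho for generalized mixed equilibrium problems in uniformly smooth and uniformly convex Banach spaces. On monotone problems the added step does nothing. The new iteration converges strongly to a solution without monotonicity or weak continuity, provided that a Minty solution exists and the resolvent subproblems are solvable. The data satisfy the usual convexity conditions and a semicontinuity condition in the norm topology. For solvable pseudomonotone problems the subproblems are shown to have solutions, and the limit is the generalized projection of the anchor onto the solution set. A second variant is always well defined when the bifunction is monotone and the operator is merely continuous. An example shows that, for every admissible choice of parameters, the uncorrected iteration can diverge on a pseudomonotone problem.

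## 1. Introduction

Throughout, $E$ is a real Banach space with dual $E^*$, and $C\subset E$ is nonempty, closed, and convex. Halpern [1] obtained strongly convergent approximations to a fixed point of a nonexpansive mapping $T$ by averaging every iterate with an anchor $x$:

$$x_{n+1}=\alpha_nx+(1-\alpha_n)Tx_n.\tag{1.1}$$

Given $f:C\times C\to\mathbb R$, $A:C\to E^*$, and $\varphi:C\to\mathbb R$, put

$$G(z,y)=f(z,y)+\langle Az,y-z\rangle+\varphi(y)-\varphi(z).\tag{1.2}$$

The generalized mixed equilibrium problem [2] asks for a point of

$$\mathrm{GMEP}=\mathrm{GMEP}(f,A,\varphi)=\{z\in C:G(z,y)\ge0\ \ \forall y\in C\}.\tag{1.3}$$

The choices $A\equiv0$, $\varphi\equiv0$, and $f\equiv0$ give mixed equilibrium problems, generalized equilibrium problems, and mixed variational inequalities, respectively. The *Minty solutions* are the points of

$$\mathrm M=\mathrm M(f,A,\varphi)=\{z\in C:G(y,z)\le0\ \ \forall y\in C\}.\tag{1.4}$$

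The problem is *pseudomonotone* if $G(z,y)\ge0$ implies $G(y,z)\le0$. This holds when $f$ and $A$ are monotone, and it makes every solution a Minty solution.

We shall refer to the following conditions. The first four go back to Blum and Oettli [3].

(A1) $f(z,z)=0$ on $C$.

(A2) $f(z,y)+f(y,z)\le0$ on $C\times C$.

(A3) $\limsup_{t\downarrow0}f(tv+(1-t)z,y)\le f(z,y)$ for $v,y,z\in C$.

(A4) Each $f(z,\cdot)$ is convex and lower semicontinuous.

(A5) Each $f(\cdot,y)$ is upper semicontinuous in the norm topology.

Cholamjiak, Suantai, and Cho [4] studied the iteration $x_1=x\in C$,

$$\begin{gathered}G(y_n,y)+\frac1{r_n}\langle Jy_n-Jx_n,y-y_n\rangle\ge0,\quad\forall y\in C,\\ x_{n+1}=\Pi_CJ^{-1}\big(\alpha_nJx+(1-\alpha_n)Jy_n\big),\end{gathered}\tag{1.5}$$

where $y_n\in C$, and $\{\alpha_n\}\subset(0,1)$ and $\{r_n\}\subset(0,\infty)$ satisfy

$$\text{(a) }\lim_{n\to\infty}\alpha_n=0,\qquad\text{(b) }\sum_{n=1}^\infty\alpha_n=\infty,\qquad\text{(c) }\liminf_{n\to\infty}r_n>0.$$

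Their Theorem 3.2 gives $x_n\to\Pi_{\mathrm{GMEP}}x$ in uniformly smooth and uniformly convex spaces. It assumes that $\mathrm{GMEP}\neq\emptyset$, $f$ satisfies (A1)–(A4), $A$ is continuous and monotone, and $\varphi$ is convex and lower semicontinuous. Related theorems appear in [5, 6]. Recent work on vanishing $r_n$ [7] and on countable systems [8] retains monotonicity.

Beyond the monotone case there are two lines of work. Proximal and Halpern-type methods have been extended to pseudomonotone problems under a weak continuity or demiclosedness assumption [9–11]. Problems that only have a Minty solution have been treated by projection methods that accumulate half-spaces: see Ye and He [12] in $\mathbb R^d$, Dinh and Kim [13] in Hilbert spaces, and Djafari Rouhani and Mohebbi [14] in Banach spaces. The closest results to ours are [14], which already obtains strong convergence without monotonicity or weak continuity, and Ye's finite-dimensional method [15], which projects onto the farthest of all earlier half-spaces.

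Our aim is to remove monotonicity from the Halpern-type theorem itself, keeping the spaces, the parameters, and the convexity assumptions of [4]. At each step we test the monotonicity inequality against one prescribed earlier iterate and, if necessary, project onto one half-space. With $A$ norm continuous and $f$ satisfying (A1), (A4), and either (A2)–(A3) or (A5), we prove the following.

1. If $\mathrm M\ne\emptyset$ and the points $y_n$ exist, the corrected iteration converges strongly to a solution. For monotone data it is identical to (1.5), so Theorem 3.2 below contains the theorem of [4].
2. For a solvable pseudomonotone problem with (A5), the points $y_n$ exist and the limit is $\Pi_{\mathrm{GMEP}}x$ (Corollary 3.4).
3. If $\mathrm M\neq\emptyset$ and $f$ satisfies (A1)–(A4), a variant that evaluates $A$ explicitly is well defined and strongly convergent for every continuous $A$ (Theorem 3.3). Another variant covers weak Minty solutions when its subproblems are solvable (Corollary 3.6).
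4. The number of earlier iterates consulted may grow arbitrarily slowly. If it stays bounded, or if the correction is omitted, convergence can fail for a pseudomonotone problem in a Hilbert space (Example 4.1).

Unlike [12–15], our methods neither intersect nor search the earlier half-spaces.

## 2. Preliminaries and Lemmas

From now on $E$ is uniformly smooth and uniformly convex. Then $E$ is reflexive, the normalized duality mapping $J:E\to E^*$ is a bijection, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets [16]. The function

$$\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2$$

satisfies $\phi(x,y)\ge(\|x\|-\|y\|)^2$ and

$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle Jz-Jy,x-z\rangle.\tag{2.1}$$

For a nonempty closed convex set $D$, the generalized projection $\Pi_Dx$ is the unique minimizer of $\phi(\cdot,x)$ on $D$. We also write $V(x,x^*)=\phi(x,J^{-1}x^*)$, which is convex in $x^*$.

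**Lemma 2.1** (see [17]). *If one of $\{x_n\}$, $\{y_n\}$ is bounded and $\phi(x_n,y_n)\to0$, then $\|x_n-y_n\|\to0$.*

**Lemma 2.2** (see [17, 18]). *If $z=\Pi_Dx$ and $y\in D$, then $\langle Jx-Jz,y-z\rangle\le0$ and $\phi(y,z)+\phi(z,x)\le\phi(y,x)$.*

**Lemma 2.3** (see [5]). *For $x\in E$ and $x^*,y^*\in E^*$,*

$$V(x,x^*)+2\langle y^*,J^{-1}x^*-x\rangle\le V(x,x^*+y^*).$$

**Lemma 2.4** (see [19] and [4, Lemma 2.9]). *Suppose that $f$ satisfies* (A1)–(A4), *$A$ is continuous and monotone, and $\varphi$ is convex and lower semicontinuous. For $r>0$ and $x\in E$, exactly one point $z=T_rx\in C$ satisfies*

$$G(z,y)+\frac1r\langle Jz-Jx,y-z\rangle\ge0,\quad\forall y\in C.\tag{2.2}$$

*In a Hilbert space, $T_r$ is nonexpansive.*

Our standing hypothesis is weaker than that of Lemma 2.4.

**(H)** $A$ is norm-to-norm continuous, $\varphi$ is convex and lower semicontinuous, and $f$ satisfies (A1), (A4), and either (A2)–(A3) or (A5).

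Since (A5) implies (A3), condition (A3) holds in both cases. Define

$$\mathcal G=\{(v,w)\in C\times E^*:G(v,y)\ge\langle w,y-v\rangle\ \ \forall y\in C\}.$$

By (1.4),

$$\langle w,z-v\rangle\le0\quad\text{for all }(v,w)\in\mathcal G,\ z\in\mathrm M.\tag{2.3}$$

The next lemma is the classical argument of Minty.

**Lemma 2.5.** *Assume* (H).

(1) *$\mathrm M$ is a closed convex subset of $\mathrm{GMEP}$. The two sets coincide for a pseudomonotone problem.*

(2) *If $(v_k,w_k)\in\mathcal G$, and $v_k\to p$ and $w_k\to0$ in norm, then $p\in\mathrm{GMEP}$.*

*Proof.* (1) Each $G(y,\cdot)$ is convex and lower semicontinuous, so $\mathrm M$ is closed and convex. Let $z\in\mathrm M$, $y\in C$, and $y_t=ty+(1-t)z$ with $0<t<1$. Then

$$0=G(y_t,y_t)\le tG(y_t,y)+(1-t)G(y_t,z)\le tG(y_t,y).$$

Divide by $t$ and let $t\downarrow0$. By (A3), the continuity of $A$, and the lower semicontinuity of $\varphi$, we get $G(z,y)\ge0$. Pseudomonotonicity gives the reverse inclusion directly.

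(2) Under (A5), each $G(\cdot,y)$ is upper semicontinuous, and we pass to the limit in the definition of $\mathcal G$. Under (A2)–(A3),

$$f(y,v_k)+\varphi(v_k)\le\langle Av_k-w_k,y-v_k\rangle+\varphi(y),\quad\forall y\in C.$$

Taking lower limits shows that $p\in\mathrm M(f,A_0,\varphi)$, where $A_0$ is the constant mapping with value $Ap$. By (1), $p\in\mathrm{GMEP}(f,A_0,\varphi)$, which says that $p\in\mathrm{GMEP}(f,A,\varphi)$. □

For pseudomonotone problems, (2.2) can be solved without weak continuity.

**Lemma 2.6.** *Assume* (H) *with* (A5). *If the problem is pseudomonotone and $\mathrm{GMEP}\ne\emptyset$, then* (2.2) *has a solution $z\in C$ for every $r>0$ and $x\in E$.*

*Proof.* Fix $q\in\mathrm{GMEP}=\mathrm M$, and denote the left side of (2.2) by $\Psi(z,y)$. This function is upper semicontinuous in $z$, convex in $y$, and zero on the diagonal. By Ky Fan's inequality [20], every nonempty compact convex $X\subset C$ contains a point $z$ with $\Psi(z,\cdot)\ge0$ on $X$. For each finite set $Y$ with $q\in Y\subset C$, let $z_Y$ be such a point for $X=\operatorname{co}Y$. Then

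$$y\in Y,\quad G(z_Y,y)\le0\quad\Longrightarrow\quad\langle Jz_Y-Jx,z_Y-y\rangle\le0.\tag{2.4}$$

Taking $y=q$ and using (2.1) gives $\phi(q,z_Y)\le\phi(q,x)$. So the net $\{z_Y\}$, directed by inclusion, is bounded. Pass to a subnet converging weakly to some $v\in C$.

We claim that there are points $y\in C$ arbitrarily close to $v$ for which $G(z_Y,y)\le0$ eventually. If $v\in\mathrm M$, take $y=v$.

Otherwise $G(c,v)>0$ for some $c\in C$. Put $y_t=tc+(1-t)v$. For small $t>0$, lower semicontinuity gives $G(c,y_t)>0$, and then pseudomonotonicity gives $G(y_t,c)<0$. Since

$$0\le tG(y_t,c)+(1-t)G(y_t,v),$$

we have $G(y_t,v)>0$. The function $G(y_t,\cdot)$ is weakly lower semicontinuous, so eventually $G(y_t,z_Y)>0$, and hence $G(z_Y,y_t)<0$. This proves the claim.

Every fixed $y\in C$ eventually belongs to $Y$. The claim, (2.4), and boundedness therefore give $\limsup\langle Jz_Y-Jx,z_Y-v\rangle\le0$. Since $z_Y\rightharpoonup v$,

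$$\phi(v,z_Y)+\phi(z_Y,v)=2\langle Jz_Y-Jv,z_Y-v\rangle\longrightarrow0.$$

By Lemma 2.1, $\|z-v\|$ is small whenever $\phi(v,z)$ is small enough. Thus $z_Y\to v$ in norm, and upper semicontinuity yields $\Psi(v,y)\ge0$ for all $y\in C$. □

We finish with a lemma on real sequences. Conditions involving several consecutive steps are used in a similar way for intermittent controls; see [21, Theorem 2.17].

**Lemma 2.7.** *Let $\{\alpha_n\}\subset(0,1)$ satisfy* (a) *and* (b). *Let $a_n,d_n\ge0$, let $\{b_n\}$ be bounded, and suppose that*

$$a_{n+1}\le(1-\alpha_n)(a_n-d_n)+\alpha_nb_n.\tag{2.5}$$

*Assume that $\limsup_kb_{n_k}\le0$ whenever $n_k\to\infty$ and $d_{n_k-l}\to0$ for every fixed $l\ge0$. Then $a_n\to0$.*

*Proof.* Fix $\varepsilon>0$. There is an integer $L\ge1$ such that, with $\Delta_n=\sum_{l=0}^Ld_{n-l}$,

$$n\ge2L,\quad\Delta_n<1/L\quad\Longrightarrow\quad b_n\le\varepsilon.$$

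Indeed, choosing a violating index $n_L$ for every $L$ would contradict the assumption. Hence $b_n\le\varepsilon+\beta\Delta_n$ for $n\ge2L$, where $\beta=L\sup_n|b_n|$. Put

$$\kappa=\frac1{2(L+1)},\qquad e_n=\kappa\sum_{l=1}^L(L+1-l)d_{n-l}.$$

Then $0\le e_n\le\Delta_n$ and $e_{n+1}-e_n=d_n/2-\kappa\Delta_n$. For large $n$ we have $\alpha_n\le1/2$ and $\alpha_n(\beta+1)\le\kappa$, so

$$\begin{aligned}a_{n+1}+e_{n+1}&\le(1-\alpha_n)(a_n+e_n)+\alpha_n(b_n+e_n)-\kappa\Delta_n\\&\le(1-\alpha_n)(a_n+e_n)+\alpha_n\varepsilon.\end{aligned}$$

By (b), $\limsup_n(a_n+e_n)\le\varepsilon$. □

## 3. Main Results

The earlier iterate consulted at step $n$ has index $j(n)$. We impose the following condition.

(d) $1\le j(n)\le n$, and for each $i\ge1$ there is $L_i$ such that every sufficiently late run of $L_i$ consecutive integers contains an $n$ with $j(n)=i$.

For example, let $j(n)=1+\nu(n)$, where $2^{\nu(n)}$ is the largest power of $2$ dividing $n$. This is the sequence $1,2,1,3,1,2,1,4,\dots$, and $L_i=2^i$.

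Given the anchor $x$ and the points $x_n$ and $y_n$, the corrected Halpern step is

$$\begin{aligned}w_n&=\frac{Jx_n-Jy_n}{r_n},\\ D_n&=\Big\{z\in E:\langle w_{j(n)},z-y_{j(n)}\rangle\le\max\{0,\langle w_n,y_n-y_{j(n)}\rangle\}\Big\},\\ u_n&=\Pi_{D_n}y_n,\\ x_{n+1}&=\Pi_CJ^{-1}\big(\alpha_nJx+(1-\alpha_n)Ju_n\big).\end{aligned}\tag{3.1}$$

The set $D_n$ contains $y_{j(n)}$ and is a closed half-space or all of $E$. Note that

$$\langle w_n-w_{j(n)},y_n-y_{j(n)}\rangle\ge0\quad\Longrightarrow\quad u_n=y_n.\tag{3.2}$$

Our theorems rest on the following proposition, in which the points $y_n$ need not come from any operator.

**Proposition 3.1.** *Assume* (a)–(d). *Let $x_1=x\in C$, let $y_n\in E$ be chosen in any way, and define $x_{n+1}$ by* (3.1). *If*

$$K=\{z\in C:\langle Jx_n-Jy_n,z-y_n\rangle\le0\ \ \forall n\ge1\}$$

*is nonempty, then $\{x_n\}$ and $\{y_n\}$ converge strongly to $\Pi_Kx$.*

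*Proof.* The set $K$ is closed and convex. Put $p=\Pi_Kx$, $z_n=J^{-1}(\alpha_nJx+(1-\alpha_n)Ju_n)$, and

$$a_n=\phi(p,x_n),\qquad d_n=\phi(y_n,x_n)+\phi(u_n,y_n),\qquad b_n=2\langle Jx-Jp,z_n-p\rangle.$$

Since $p\in K$, identity (2.1) gives $\phi(p,y_n)+\phi(y_n,x_n)\le a_n$. Since $K\subset D_n$, Lemma 2.2 then gives

$$\phi(p,u_n)\le a_n-d_n.\tag{3.3}$$

By Lemma 2.2 and the convexity of $V(p,\cdot)$,

$$a_{n+1}\le\phi(p,z_n)\le\alpha_na_1+(1-\alpha_n)a_n.$$

Hence $a_n\le a_1$, and $\{x_n\}$, $\{y_n\}$, $\{u_n\}$, $\{z_n\}$, and $\{b_n\}$ are bounded. Lemma 2.3 with $y^*=-\alpha_n(Jx-Jp)$ yields

$$a_{n+1}\le V\big(p,\alpha_nJp+(1-\alpha_n)Ju_n\big)+\alpha_nb_n\le(1-\alpha_n)\phi(p,u_n)+\alpha_nb_n.$$

Together with (3.3), this gives (2.5).

To check the remaining hypothesis of Lemma 2.7, let $n_k\to\infty$ and $d_{n_k-l}\to0$ for every $l\ge0$. Passing to a subsequence, we may assume that $b_{n_k}$ converges to its upper limit and that $x_{n_k}\rightharpoonup v\in C$.

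Fix $l$, write $m=n_k-l$, and let $k\to\infty$. Lemma 2.1 gives $x_m-y_m\to0$ and $y_m-u_m\to0$. The uniform continuity of $J$ and $J^{-1}$ on bounded sets, with (c) and (a), gives

$$w_m\to0,\qquad z_m-u_m\to0.$$

As $x_m\in C$, we have $\phi(x_m,x_{m+1})\le\phi(x_m,z_m)\to0$, so $x_{m+1}-x_m\to0$. Since this holds for each $l$,

$$z_{n_k}\rightharpoonup v,\qquad u_{n_k-l}\rightharpoonup v\quad\text{for every }l\ge0.\tag{3.4}$$

Now fix $i\ge1$. By (d), there is $l<L_i$ such that $j(n_k-l)=i$ for infinitely many $k$. For these $k$ and $m=n_k-l$, the inclusion $u_m\in D_m$ gives

$$\langle w_i,u_m-y_i\rangle\le\|w_m\|\,\|y_m-y_i\|\longrightarrow0.$$

By (3.4), $\langle w_i,v-y_i\rangle\le0$. As $i$ is arbitrary, $v\in K$, and Lemma 2.2 gives

$$\lim_{k\to\infty}b_{n_k}=2\langle Jx-Jp,v-p\rangle\le0.$$

Lemma 2.7 now shows that $a_n\to0$. Since $\phi(p,y_n)\le a_n$, Lemma 2.1 gives $x_n\to p$ and $y_n\to p$. □

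Strong convergence is thus established before the limit is known to be a solution. This is why continuity in norm will suffice.

**Theorem 3.2.** *Let $C$ be a nonempty closed convex subset of a uniformly smooth and uniformly convex Banach space $E$. Let $f$, $A$, and $\varphi$ satisfy* (H), *let $\mathrm M\ne\emptyset$, and assume* (a)–(d). *Let $x_1=x\in C$. Suppose that, for each $n$, $y_n\in C$ is some solution of*

$$f(y_n,y)+\langle Ay_n,y-y_n\rangle+\varphi(y)+\frac1{r_n}\langle Jy_n-Jx_n,y-y_n\rangle\ge\varphi(y_n),\quad\forall y\in C,\tag{3.5}$$

*and that $x_{n+1}$ is given by* (3.1). *Then the following hold.*

(1) *$\{x_n\}$ converges strongly to a point $p\in\mathrm{GMEP}$, and $\phi(p,x)\le\phi(z,x)$ for all $z\in\mathrm M$.*

(2) *If $\mathrm{GMEP}=\mathrm M$, in particular if the problem is pseudomonotone, then $p=\Pi_{\mathrm{GMEP}}x$.*

(3) *If $f$ and $A$ are monotone, then $u_n=y_n$ for all $n$, so the iteration is* (1.5).

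*Proof.* Inequality (3.5) says that $(y_n,w_n)\in\mathcal G$. By (2.3), $\mathrm M\subset K$. Proposition 3.1 shows that $x_n$ and $y_n$ converge to $p=\Pi_Kx$. Then $w_n\to0$ by (c), and $p\in\mathrm{GMEP}$ by Lemma 2.5(2). Since $p$ minimizes $\phi(\cdot,x)$ on $K\supset\mathrm M$, we obtain (1) and (2).

If $f$ and $A$ are monotone, then for all $i$ and $n$,

$$\langle w_n,y_i-y_n\rangle+\langle w_i,y_n-y_i\rangle\le G(y_n,y_i)+G(y_i,y_n)\le0.$$

So (3) follows from (3.2). □

Under the hypotheses of [4, Theorem 3.2], the points $y_n$ exist by Lemma 2.4, and $\mathrm M=\mathrm{GMEP}\ne\emptyset$. Parts (1)–(3) then give exactly that theorem.

For a general continuous $A$, we do not assert that (3.5) is solvable. The next variant needs only monotone subproblems. It uses a step-size test of Tseng's type [22] and a separating half-space as in [23].

Let $f$ satisfy (A1)–(A4), and let $\varphi$ be convex and lower semicontinuous. For $q\in C$ and $\lambda>0$, let $R_\lambda q$ be the unique $v\in C$ with

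$$f(v,y)+\langle Aq,y-v\rangle+\varphi(y)+\frac1\lambda\langle J(v-q),y-v\rangle\ge\varphi(v),\quad\forall y\in C.\tag{3.6}$$

Existence and uniqueness follow from Lemma 2.4, applied with the constant operator $Aq$ after translating $q$ to the origin. Put

$$W_\lambda q=\frac1\lambda J(q-R_\lambda q)+AR_\lambda q-Aq.$$

Then (3.6) says that $(R_\lambda q,W_\lambda q)\in\mathcal G$.

**Theorem 3.3.** *Let $E$ and $C$ be as in Theorem 3.2. Let $f$ satisfy* (A1)–(A4), *let $\varphi$ be convex and lower semicontinuous, and let $A:C\to E^*$ be any continuous mapping such that $\mathrm M\ne\emptyset$. Assume* (a), (b), *and* (d), *and take $r_n=1$ and $x_1=x\in C$. Given $x_n$, let $\lambda_n$ be the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ with*

$$\lambda\|AR_\lambda x_n-Ax_n\|\le\tfrac12\|x_n-R_\lambda x_n\|.\tag{3.7}$$

*Put*

$$v_n=R_{\lambda_n}x_n,\quad g_n=W_{\lambda_n}x_n,\quad Q_n=\{z\in E:\langle g_n,z-v_n\rangle\le0\},\quad y_n=\Pi_{Q_n}x_n,$$

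*and define $x_{n+1}$ by* (3.1). *Then the iteration is well defined, and conclusions* (1) *and* (2) *of Theorem 3.2 hold.*

*Proof.* Whenever (3.7) fails,

$$\|W_\lambda x_n\|\le3\|AR_\lambda x_n-Ax_n\|.\tag{3.8}$$

We first show that $\lambda_n$ exists. Take $y=q=x_n$ in (3.6). Using (A2) and a continuous affine minorant of $G(x_n,\cdot)$, we find a constant $c$, independent of $\lambda$, such that

$$\frac1\lambda\|R_\lambda x_n-x_n\|^2\le-G(x_n,R_\lambda x_n)\le c\,(1+\|R_\lambda x_n-x_n\|).$$

Thus $R_\lambda x_n\to x_n$ as $\lambda\downarrow0$. If (3.7) failed for every trial value, then (3.8) and Lemma 2.5(2) would give $x_n\in\mathrm{GMEP}$. But then $R_\lambda x_n=x_n$ and (3.7) holds, a contradiction.

By (2.3), $\mathrm M\subset Q_n$ for all $n$, so $\mathrm M\subset K$ by Lemma 2.2. Proposition 3.1 gives $x_n,y_n\to p=\Pi_Kx$. It remains to prove that $p\in\mathrm{GMEP}$.

Write $s_n=\|x_n-v_n\|$. From (3.7) and $y_n\in Q_n$,

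$$\frac{s_n^2}{2\lambda_n}\le\langle g_n,x_n-v_n\rangle\le\langle g_n,x_n-y_n\rangle,\qquad\|g_n\|\le\frac{3s_n}{2\lambda_n}.$$

Hence $s_n\le3\|x_n-y_n\|\to0$, and $v_n\to p$.

*Case 1.* Suppose that $\lambda_n=1$ infinitely often. Along these indices $g_n\to0$, and Lemma 2.5(2) applies.

*Case 2.* Suppose that $\lambda_n<1$ for all large $n$. Put $v_n'=R_{2\lambda_n}x_n$ and $s_n'=\|x_n-v_n'\|$. Test the inequality (3.6) for $v_n$ at $v_n'$, test the one for $v_n'$ at $v_n$, and add. By (A2),

$$0\le2\langle J(v_n-x_n),v_n'-v_n\rangle+\langle J(v_n'-x_n),v_n-v_n'\rangle\le3s_ns_n'-2s_n^2-(s_n')^2.$$

Therefore $s_n'\le2s_n$, and $v_n'\to p$. The test (3.7) fails for $2\lambda_n$, so (3.8) and the continuity of $A$ at $p$ give $W_{2\lambda_n}x_n\to0$. Lemma 2.5(2) applies again. □

We record three consequences.

**Corollary 3.4.** *Let $f$ satisfy* (A1), (A4), *and* (A5), *let $A$ be continuous, and let $\varphi$ be convex and lower semicontinuous. Suppose that the problem is pseudomonotone and $\mathrm{GMEP}\ne\emptyset$. Under* (a)–(d), *subproblem* (3.5) *is solvable at every step, and every sequence generated by* (3.5) *and* (3.1) *converges strongly to $\Pi_{\mathrm{GMEP}}x$.*

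*Proof.* Combine Lemmas 2.5(1) and 2.6 with Theorem 3.2. □

Recall that $A$ is *quasimonotone* if $\langle Az,y-z\rangle>0$ implies $\langle Ay,y-z\rangle\ge0$.

**Corollary 3.5.** *Let $f\equiv0$ and $\varphi\equiv0$, let $A$ be continuous and quasimonotone, and let $\mathrm M\ne\emptyset$. The sequence of Theorem 3.3 converges strongly to a solution $p$ of the variational inequality. Either $p=\Pi_{\mathrm M}x$, or $\langle Ap,y-p\rangle=0$ for all $y\in C$.*

*Proof.* Convergence follows from Theorem 3.3. Suppose that $\langle Ap,c-p\rangle>0$ for some $c\in C$. For $y\in C$ and $y_t=(1-t)y+tc$ with $0<t<1$, we have $\langle Ap,y_t-p\rangle>0$, so $\langle Ay_t,y_t-p\rangle\ge0$. Letting $t\downarrow0$ gives $p\in\mathrm M$. Conclusion (1) then gives $p=\Pi_{\mathrm M}x$. □

Even the Minty condition can be relaxed. Following [24, 25], call $z\in C$ a *weak Minty solution with constant $\rho\ge0$* if $\langle w,z-v\rangle\le\rho\|w\|^2$ for all $(v,w)\in\mathcal G$. The shifted half-space used below is taken from [25].

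**Corollary 3.6.** *Assume* (H), (a), (b), *and* (d), *and take $r_n=1$ and $x_1=x\in C$. Suppose that there is a weak Minty solution with constant $\rho$, and fix $\lambda>\rho$. Suppose that at each step $v_n\in C$ satisfies $(v_n,g_n)\in\mathcal G$, where $g_n=J(x_n-v_n)/\lambda$. Put*

$$Q_n=\{z\in E:\langle g_n,z-v_n\rangle\le\rho\|g_n\|^2\},\qquad y_n=\Pi_{Q_n}x_n,$$

*and define $x_{n+1}$ by* (3.1). *Then $\{x_n\}$ converges strongly to a point of $\mathrm{GMEP}$.*

*The points $v_n$ exist if $E$ is a Hilbert space, $f$ satisfies* (A1)–(A4), *and $A$ is $L$-Lipschitz with $\lambda L<1$.*

*Proof.* The weak Minty solution lies in every $Q_n$, and hence in $K$ by Lemma 2.2. So $x_n,y_n\to p$ by Proposition 3.1. Moreover,

$$\lambda\|g_n\|^2=\langle g_n,x_n-v_n\rangle\le\|g_n\|\,\|x_n-y_n\|+\rho\|g_n\|^2.$$

Thus $g_n\to0$ and $v_n\to p$, and Lemma 2.5(2) applies. In the Hilbert case, $v_n$ is the fixed point of the contraction $v\mapsto T_\lambda(x_n-\lambda Av)$, where $T_\lambda$ is the resolvent of $(f,0,\varphi)$. □

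The range $\rho L<1$ is the one for which Alacaoglu, Kim, and Wright [26] proved residual bounds in $\mathbb R^d$. Corollary 3.6 gives strong convergence of the iterates in this range in every Hilbert space.

*Remark 3.7.* The correction is a one-dimensional problem, because $u_n=J^{-1}(Jy_n-tw_{j(n)})$ for some $t\ge0$. With $j(n)=1+\nu(n)$, a run of $N$ steps needs to store only the pairs $(y_i,w_i)$ with $i\le1+\log_2N$. More generally, let $h:\mathbb N\to\mathbb N$ be any nondecreasing unbounded function. Then $j(n)=\min\{1+\nu(n),h(n)\}$ satisfies (d) and uses at most $h(N)$ stored pairs in $N$ steps.

## 4. Examples and Numerical Results

The first example shows that Corollary 3.4 becomes false if the correction is omitted or if $\{j(n)\}$ is bounded.

**Example 4.1.** Let $\{\alpha_n\}$ and $\{r_n\}$ satisfy (a)–(c), and let $N\ge1$. There are a Hilbert space $E$ and a mapping $A:E\to E$, uniformly continuous on bounded sets, with the following properties for $C=E$, $f\equiv0$, and $\varphi\equiv0$.

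(1) The problem is pseudomonotone and $\mathrm{GMEP}=\{0\}$.

(2) Some sequences $\{x_n\}$, $\{y_n\}$ satisfy (1.5), while $\{x_n\}$ has no norm cluster point and does not converge weakly to $0$.

(3) The same sequences satisfy (3.1) for every choice of $j(n)\le\min\{n,N\}$.

*Solution.* Let $H$ be the complex space $L^2([-1,1],(1-|t|)\,dt)$, regarded as a real Hilbert space. For $s\ge0$, put $e_s(t)=e^{-\mathrm ist}$. These are unit vectors, $e_s\rightharpoonup0$ as $s\to\infty$, and

$$\langle e_s,e_{s'}\rangle=\frac{2(1-\cos(s-s'))}{(s-s')^2}\ge0\qquad(s\ne s').\tag{4.1}$$

Let $E=H\oplus\mathbb R$ and $x_1=x=(e_0,4)$. The operator $B(h,\xi)=(\mathrm ith,\xi)$ is bounded, linear, monotone, and injective. For positive numbers $\sigma_n$ to be chosen, define

$$y_n=(h_n,\xi_n)=(I+\sigma_nB)^{-1}x_n,\qquad x_{n+1}=\alpha_nx+(1-\alpha_n)y_n.$$

Put $\alpha_0=1$, and for $0\le l<n$ let

$$c_{l,n}=\alpha_l\prod_{m=l+1}^{n-1}(1-\alpha_m),\qquad P_{l,n}(t)=\prod_{m=l+1}^n(1+\mathrm i\sigma_mt)^{-1}.$$

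Then $\sum_lc_{l,n}=1$ and

$$h_n=\sum_{l=0}^{n-1}c_{l,n}P_{l,n},\qquad\xi_n=4\sum_{l=0}^{n-1}c_{l,n}\prod_{m=l+1}^n(1+\sigma_m)^{-1}.\tag{4.2}$$

In particular, $\|h_n\|\le1$ and $0<\xi_n\le4/(1+\sigma_n)$.

*Step 1: choice of $\sigma_n$.* By (a) and (b), we can split $\mathbb N$ into consecutive intervals $I_k$ with $\mu_k=\sum_{n\in I_k}\alpha_n\to1/8$. Choose integers $1\le m_k\le|I_k|$ with $m_k\to\infty$ and $m_k\max_{n\in I_k}\alpha_n\to0$. Call the first $m_k$ indices of $I_k$ *fast* and the others *slow*.

Fix $k_0$ such that $\min I_{k_0}>N$ and

$$\mu_k+\mu_{k+1}+m_k^{-1/3}\le\tfrac12\quad\text{for }k\ge k_0,$$

and put $n_0=\max I_{k_0}$. Choose

- $\sigma_n=\gamma r_n$ for $n\le N$, with $\gamma>0$ so small that $\xi_1,\dots,\xi_N\ge3$;
- $\sigma_n\in[1,2]$ for $N<n\le n_0$;
- $\sigma_n\in[m_k^{-2/3},2m_k^{-2/3}]$ for fast $n\in I_k$ with $k>k_0$;
- $\sigma_n\in(0,2^{-n})$ for slow $n>n_0$.

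The number $\xi_n$ is strictly decreasing in $\sigma_n$. So we can make these choices successively in such a way that each $y_n$ with $n>N$ differs from $y_1,\dots,y_{n-1}$.

We have

$$\xi_n\le2\quad\text{for all }n>N.\tag{4.3}$$

For $n\le n_0$ this follows from $\sigma_n\ge1$. Let $n\in I_{k+1}$ with $k\ge k_0$. In (4.2), the terms with $l\ge\min I_k$ have total weight at most $\mu_k+\mu_{k+1}$. In each other term the product includes all fast indices of $I_k$, so it is at most $m_k^{-1/3}$. This proves (4.3).

*Step 2: there is no cluster point.* Since $(1+\mathrm i\sigma t)^{-1}=\int_0^\infty e^{-\tau}e_{\sigma\tau}(t)\,d\tau$, every $P_{l,n}$ is an average of functions $e_{s'}$. By (4.1),

$$\langle P_{l,n},e_s\rangle\ge0\quad\text{for all }s\ge0.\tag{4.4}$$

For $n\in I_{k+2}$ with $k>k_0$, let $s_n$ be the sum of $\sigma_m$ over $\min I_{k+1}\le m\le n$. Then $s_n\ge m_{k+1}^{1/3}\to\infty$. For real $a$,

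$$|(1+\mathrm ia)^{-1}-1|\le|a|,\qquad|(1+\mathrm ia)^{-1}-e^{-\mathrm ia}|\le a^2/2.$$

Hence every slow $l\in I_k$ satisfies

$$\|P_{l,n}-e_{s_n}\|\le2^{-l}+\frac12\sum_{m\in I_{k+1}\cup I_{k+2}}\sigma_m^2,$$

and the right side tends to $0$ uniformly in such $l$ as $k\to\infty$. The sum of $c_{l,n}$ over these $l$ is at least

$$(\mu_k-o(1))(1-\mu_k-\mu_{k+1}-\mu_{k+2})\longrightarrow\tfrac5{64}.$$

With (4.2) and (4.4), this gives $\liminf_n\langle h_n,e_{s_n}\rangle\ge5/64$. As $e_{s_n}\rightharpoonup0$, no subsequence of $\{y_n\}$ converges in norm.

Similarly, let $n=\max I_k$. The slow indices $l<n$ in $I_k$ satisfy $\|P_{l,n}-e_0\|\le2^{-l}$, so $\langle h_n,e_0\rangle\ge7/64-o(1)$. Thus $\{y_n\}$ does not converge weakly to $0$. Both conclusions pass to $\{x_n\}$, because $x_{n+1}-y_n\to0$.

*Step 3: the operator.* The set $Y=\{y_n:n\ge1\}$ is closed, and $\delta_n=\operatorname{dist}(y_n,Y\setminus\{y_n\})>0$. Put $\gamma_n=\sigma_n/r_n$ and

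$$g(z)=\min\{1,\operatorname{dist}(z,Y)\}+\sup_n\gamma_n\max\Big\{0,1-\frac{\|z-y_n\|}{\delta_n}\Big\},\qquad Az=g(z)Bz.$$

Since $\gamma_n\to0$, the function $g$ is a uniform limit of bounded Lipschitz functions. So $A$ is uniformly continuous on bounded sets. Also $g>0$ everywhere, and (1) follows because $B$ is monotone and injective.

Repeated points $y_n$ can occur only for $n\le N$, where $\gamma_n=\gamma$. Hence $g(y_n)=\gamma_n$ for all $n$, and $y_n+r_nAy_n=x_n$. This gives (1.5), and (2) follows from Step 2.

*Step 4: the corrections are inactive.* We have $w_n=\gamma_nBy_n$. For $n\le N$, the monotonicity of $\gamma B$ and (3.2) give $u_n=y_n$. For $j\le N<n$, (4.3) gives

$$\langle By_j,y_n-y_j\rangle=\langle\mathrm ith_j,h_n\rangle+\xi_j(\xi_n-\xi_j)\le1-3<0.$$

So $y_n\in D_n$, which proves (3). □

The second example shows that conclusion (2) of Theorem 3.2 needs its additional hypothesis.

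**Example 4.2.** Let $E=\mathbb R$, $C=[0,3]$, $f\equiv0$, $\varphi\equiv0$, and $Az=4|z-2|$. Then $\mathrm{GMEP}=\{0,2\}$ and $\mathrm M=\{0\}$. Take $x=3$, $r_n=1$, and $\alpha_n=1/(n+1)$.

*Choice I.* For $x_n\in[2,3]$, the point $y_n=(x_n+8)/5$ solves (3.5). Here $w_n=4(y_n-2)$, so $u_n=y_n$ by (3.2), and

$$x_n=2+\frac{5(1-5^{-n})}{4n}.$$

The limit $2$ is a solution but not a Minty solution.

*Choice II.* The point $y_n=0$ solves (3.5) for every $x_n\in C$. Again $u_n=y_n$, and $x_n=3/n$. The limit $0$ is not the solution nearest to the anchor.

**Table 1**

| $n$ | $x_n$, Choice I | $x_n$, Choice II |
|---|---|---|
| 1 | 3.0000 | 3.0000 |
| 2 | 2.6000 | 1.5000 |
| 3 | 2.4133 | 1.0000 |
| 4 | 2.3120 | 0.7500 |
| 5 | 2.2499 | 0.6000 |
| 100 | 2.0125 | 0.0300 |

## 5. Conclusion

Under (H), one half-space projection per step extends the theorem of [4] from monotone problems to problems with a Minty solution, and it leaves the iterates unchanged in the monotone case. By Example 4.1, no choice of parameters satisfying (a)–(c), made in advance, can replace this projection.

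*Remark 5.1.* Outside the cases covered by Lemmas 2.4 and 2.6, Theorem 3.2 assumes that its subproblems are solvable. Theorem 3.3 needs no such assumption, but it keeps $f$ monotone. Example 4.1 exhibits one admissible choice of the points $y_n$, and we do not claim that this choice is unique or that the operator is Lipschitz.
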